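# Catalogue size and sparse planted partition models for collaborative filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this work we ask how many items a recommender system needs before the conflicts between its $N$ users can follow a planted partition model, as the spectral clustering theorem of Tomozei, Massoulié and Marbach assumes. Two users conflict when they disagree on at least $T$ of the $n$ items. Users are independent and identically distributed within each cluster, and their ratings are otherwise arbitrary. For mean degrees between a constant and order $N^{1/20}$, we prove that convergence to a planted partition in total variation requires $8^T\binom nT\gg N^2$. For fixed $T$ this means $n\gg N^{2/T}$. The bound is attained when the block parameters are rational. Whenever $n\gg N^{2/T}$, we construct binary ratings from a partially revealed Markov tree whose conflict matrix converges to a planted partition of slowly diverging degree. With $T$ of order $\log N$ and a suitable bounded degree, the same construction needs only $n\gg\log^2N$ items.**

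Keywords: Collaborative Filtering, Planted Partition, Conflict Matrices, Total Variation, Markov Trees

## I. Introduction

We consider the problem of clustering users from the ratings they give to items. Tomozei, Massoulié and Marbach [1] model valuations by a mixture of Markov trees, and look for the components by spectral clustering of a *conflict* matrix. Their first example of such a matrix records whether two users disagree on at least $T$ items. Their theorem assumes that the entries are independent, and it allows the mean degree to diverge arbitrarily slowly.

However, all conflicts of a user are computed from the same ratings. To apply the theorem to rating data one must therefore answer the question "*How large must the catalogue be for the conflicts to look independent?*" We allow the most favourable distribution of ratings, so that the answer cannot be improved by changing the model of user tastes.

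In this work we show that, for fixed $T$ and slowly diverging degree, the critical number of items is $N^{2/T}$. In section II we describe the model and state the results. In section III we prove the lower bound, for degrees up to order $N^{1/20}$, by showing that a small catalogue forces a visible excess of four-cycles. In section IV we construct ratings that attain the bound when the block parameters are rational.

The lower bound concerns the hypothesis of the theorem in [1]. Clustering may still succeed with fewer items, but a proof must then account for the dependence between conflicts.

## II. Conflict Matrices

Graphs built from latent features have often been compared with graphs having independent edges. The work closest to ours is that of Brennan, Bresler and Nagaraj [2], following Fill et al. [3]. There each vertex holds each of $n$ features independently, and two vertices are joined when they share at least $T$ features. They prove convergence in total variation for $n\gg T^3N^3$, and show that the exponent 3 is correct for $T=1$. Arora and Risteski [4] prove a contiguity result for a graph of shared ratings in a particular generative model.

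For uniform points on a sphere, the critical dimension is $N^3$ in dense graphs [5]. It is at most polylogarithmic at bounded degree [6], and has recently been determined at polynomial degrees [7], [8]. The scale $N^2$ appears for bipartite blocks of Wishart matrices [9] and for differences of Wishart matrices [10]. These works fix the law of the features, whereas we optimize over it.

Our model is as follows. The $N$ users are partitioned into a fixed number of clusters $C_1,\dots,C_K$, with $|C_k|\sim\alpha_kN$ and $\alpha_k>0$. A *profile* specifies which of the $n$ items a user rates, and gives a rating from a finite scale for each of them. A *rating model* consists of laws $\mu_1,\dots,\mu_K$ on profiles. Users draw their profiles independently, those of $C_k$ from $\mu_k$. The laws, the scale, $n$ and $T\ge1$ may all depend on $N$.

We set $A_{ij}=1$ if at least $T$ items are rated by both $i$ and $j$ and receive distinct ratings from them. Otherwise $A_{ij}=0$.

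Fix a nonzero, symmetric, non-negative matrix $(b_{k\ell})$. The planted partition $A^0$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables, with mean
$$p_{k\ell}=b_{k\ell}\,\omega/N\qquad(i\in C_k,\ j\in C_\ell).$$
We write $\delta_N$ for the total variation distance between the laws of $A$ and $A^0$. When $\delta_N\to0$, every high probability guarantee for $A^0$ transfers to $A$. Logarithms are natural.

**Theorem 1:** Fix $\omega_0>0$ and $s>0$. Assume that $\omega_0\le\omega\le N^{1/20}$ and
$$M:=8^T\binom nT\le\frac{N^2}{s}.\tag{1}$$
Then every sequence of rating models satisfies $\liminf\delta_N\ge f(s)>0$. The function $f$ depends only on $\alpha,b,\omega_0$, and $f(s)=1-O(1/s)$ as $s\to\infty$.

Condition (1) holds whenever $n\le\frac T{8e}(N^2/s)^{1/T}$. It does not involve the size of the rating scale.

**Theorem 2:** Assume that every nonzero $b_{k\ell}$ is the reciprocal of an integer. Let $1\le T\le\log N$, $1\le w\le\sqrt N$ and $0<\varepsilon<1$. There exist $\omega\in(w/2,w]$ and a rating model with binary ratings such that
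$$\delta_N\le\varepsilon,\qquad n\le\kappa\,T^2w^4N^{2/T}/\varepsilon,$$
where $\kappa$ depends only on $b$. Each profile reveals some entries of a valuation vector distributed as a Markov tree. The revealed set depends on the valuations and on the cluster.

Every rational matrix $b$ is a multiple of a matrix of this form, and the multiple only rescales $\omega$. For $T=1$ a simpler construction handles all parameters.

**Proposition 1:** Let $T=1$ and $n\ge K$. For any symmetric matrix of probabilities $p_{k\ell}$, some rating model with binary ratings has $\delta_N\le N^2/(2\lfloor n/K\rfloor)$.

**Corollary 1:**

(a) Let $T$ be fixed and $b$ rational. There exist a sequence $\omega\to\infty$ with $\omega\le N^{1/20}$ and rating models with $\delta_N\to0$ if and only if $n/N^{2/T}\to\infty$.

(b) Let $T=1$. For every $b$ and every sequence $\omega_0\le\omega\le N^{1/20}$, rating models with $\delta_N\to0$ exist if and only if $n/N^2\to\infty$.

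*Proof:* For necessity, apply Theorem 1 along a subsequence on which $n/N^{2/T}$ is bounded. For sufficiency in (a), put $g=n/N^{2/T}$ and apply Theorem 2 with $w=\min(g^{1/8},N^{1/21})$ and $\varepsilon=g^{-1/4}$. This uses $o(n)$ items, and the others are left unrated. Sufficiency in (b) is Proposition 1. ∎

Taking $T=\lfloor\log N\rfloor$ and $w$ fixed in Theorem 2 shows that $n\gg\log^2N$ items suffice. Conversely $M\le9^n$, so in the range of Theorem 1 no choice of $T$ allows fewer than $\log_3N$ items. We leave this gap open. We also leave open the exact dependence on $\omega$ when $T\ge2$, and the lower bound at larger degrees.

## III. Four-Cycles

We now prove Theorem 1. Choose $k,\ell$ with $b_{k\ell}>0$. Take disjoint sets of $\lfloor\min_j|C_j|/2\rfloor$ users in $C_k$ and in $C_\ell$, called *rows* and *columns*. Keeping only the conflicts between rows and columns cannot increase total variation.

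In this section $N$ denotes the size of each set. This changes $\omega,\omega_0$ and $s$ by bounded factors. We thus compare a bipartite conflict graph $G$ with the bipartite graph $G_0$ whose edges are independent with probability $p=\omega/N$, under the assumptions
$$\omega_0\le\omega=O(N^{1/20}),\qquad M\le N^2/s.$$
We may assume $n\ge T$, since otherwise $G$ is empty.

We will use the Chernoff bound for a sum $Z$ of independent Bernoulli variables:
$$\mathbb P(Z\ge u)\le2^{-u}\qquad\text{for }u\ge6\,\mathbb EZ.\tag{2}$$

The first lemma gives an excess of four-cycles in expectation. The rest of the proof shows that rare events cannot hide this excess.

**Lemma 1:** In any rating model, let $\pi$ be the probability that a row and a column conflict. Let $\theta$ be the probability that two rows and two columns form a four-cycle. If $8M\pi^3\le1$, then
$$\theta\ge\pi^4+\frac{\pi^2}{64M}.$$

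*Proof:* Assume $\pi>0$, and measure profiles by their laws. Assign an independent fair bit to each pair (item, rating value). A given conflicting pair of profiles has opposite bits on at least $T$ items with probability at least $\beta:=2^{-T}$. Fix an assignment for which such pairs have measure at least $\beta\pi$.

Choosing $T$ items and the bits of the row on them defines a rectangle $U_r\times V_r$, in which the column has the opposite bits. There are $m=2^T\binom nT$ such rectangles, and each consists of conflicting pairs. Note that $M=m/\beta^2$.

Partition the union of the rectangles into sets $E_r\subseteq U_r\times V_r$. Discard the sets of measure less than $\beta\pi/(2m)$. The others have total measure at least $\beta\pi/2$. For each of them, $U_r$ or $V_r$ has measure at least
$$\sqrt{\beta\pi/(2m)}\ge\sqrt{\pi/(2M)}\ge2\pi^2.$$
Exchanging rows and columns if necessary, we obtain a family $I$ of indices with $\sum_{r\in I}|E_r|\ge\beta\pi/4$ and $|V_r|\ge2\pi^2$ for all $r\in I$. Here $|\cdot|$ denotes measure.

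Let $c(x,x')$ be the measure of the columns that conflict with both row profiles $x$ and $x'$, and let $\Gamma=\{c\ge2\pi^2\}$. If $(x,y)$ and $(x',y')$ lie in the same $E_r$ with $r\in I$, then they span a four-cycle and $(x,x')\in\Gamma$. Distinct indices give disjoint sets of quadruples. Hence
$$\int_\Gamma c^2\ge\sum_{r\in I}|E_r|^2\ge\frac{(\beta\pi/4)^2}{m}=\frac{\pi^2}{16M}.$$
Jensen's inequality gives $\int c\ge\pi^2$, and $(c-\pi^2)^2\ge c^2/4$ on $\Gamma$. Therefore
$$\theta=\int c^2=\int(c-\pi^2)^2+2\pi^2\int c-\pi^4\ge\frac{\pi^2}{64M}+\pi^4.\qquad∎$$

A *double cycle* is the union of two distinct four-cycles with at least two common vertices. Let $\nu_1$ be the maximum number of vertex-disjoint four-cycles in a graph, and $\nu_2$ the maximum number of vertex-disjoint double cycles. A double cycle has at most eight edges, and more edges than vertices. Counting copies gives
$$\mathbb E\nu_1(G_0)\le\omega^4/4,\qquad\mathbb E\nu_2(G_0)=O(\omega^8/N).\tag{3}$$
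These statistics are concentrated under every rating model, by the standard argument for self-bounding functions [11].

**Lemma 2:** Let $\nu\in\{\nu_1,\nu_2\}$. If $\mathbb E\nu(G)-\mathbb E\nu(G_0)\ge g>0$, then
$$\frac1{d_{TV}(G,G_0)}\le1+\frac{16}g+\frac{32\,\mathbb E\nu(G_0)}{g^2}.$$

*Proof:* For a function $Z$ of independent variables, the Efron–Stein inequality [11] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on the $i$th variable. The variables are the users for $G$, and the edges for $G_0$.

Deleting a user or an edge lowers $\nu$ by at most one. It can do so only if that user or edge belongs to a fixed optimal packing, which has at most $8\nu$ of each. Thus $\operatorname{Var}\nu\le8\,\mathbb E\nu$ under both laws.

We may take $g$ to be the exact difference of the means. Let $a$ be their midpoint, and integrate $\nu-a$ against the difference of the two laws. The Cauchy–Schwarz inequality gives
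$$g^2\le2\,d_{TV}(G,G_0)\left(\operatorname{Var}\nu(G)+\operatorname{Var}\nu(G_0)+g^2/2\right).$$
The claim follows. ∎

To *erase* a set of profiles on one side is to replace them by the profile that rates nothing. This produces a subgraph, which is again the conflict graph of a rating model.

For a profile $x$ on either side, let $d(x)$ be its probability of conflict with a user on the other side. Let $\tau(x)$ be the expected number of four-cycles through a user, given that this user has profile $x$. Erasing can only lower these functions.

**Lemma 3:** Assume $d_{TV}(G,G_0)\le1-\eta$ for a fixed $\eta>0$. One can erase profiles to obtain a graph $G'$ whose conflict probability is $p(1+O(N^{-1/4}))$, and whose profiles all satisfy
$$d(x)\le2p,\qquad\tau(x)\le N^{-1/3}.\tag{4}$$

*Proof:* Any event of probability $1-o(1)$ for $G_0$ has probability at least $\eta-o(1)$ for $G$. Put $\Delta=\omega\log^2N$, so that $\Delta\le N^{1/19}$ for large $N$. By (2), one such event is that all degrees are at most $\Delta$.

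*Step 1.* Call $x$ heavy if $d(x)>2\Delta/N$. Let $h$ be the measure of the heavy row profiles. If a heavy row is present, the first one has degree greater than $\Delta$ with conditional probability $1-o(1)$. Hence $(1-h)^N\ge\eta-o(1)$, and $h=O(1/N)$. The same holds for columns. With high probability there are thus at most $\log N$ heavy users. Erase the heavy profiles, and call the resulting graph $G_1$.

*Step 2.* Consider three counts: edges, two-edge paths centred at rows, and two-edge paths centred at columns. In $G_1$ and in $G_0$, copies with no common user are independent. A given connected graph on $v$ users is present with probability at most $(2\Delta/N)^{v-1}$, as one sees by removing the leaves of a spanning tree one at a time. Each count therefore has variance $O(N\Delta^4)=o(N^{4/3})$.

It follows that, with positive probability, all the following hold:

- $G$ has maximum degree at most $\Delta$, and at most $\log N$ heavy users;
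- the counts of $G$ are within $N^{2/3}$ of their means under $G_0$;
- the counts of $G_1$ are within $N^{2/3}$ of their own means.

On this event the counts of $G$ and $G_1$ differ by $O(\Delta^2\log N)$. So the means under $G_1$ and $G_0$ differ by $O(N^{2/3})$. On each side of $G_1$, this says that
$$\int d=p\,(1+O(N^{-1/3})),\qquad\int d^2=p^2(1+O(N^{-1/3})).$$
Consequently $\int(d-p)^2=O(p^2N^{-1/3})$. Erase the profiles with $d>2p$, and call the result $G_2$. These profiles satisfy $d\le2(d-p)^2/p$, so the conflict probability drops by $O(pN^{-1/3})$.

*Step 3.* Lemma 2, (3) and the assumption on $d_{TV}$ give $\mathbb E\nu_1(G)=O(\omega^4)$. By (2), the degrees of $G_2$ are at most $\Delta$ except with probability $o(N^{-4})$. On that event $G_2$ has at most $4\Delta^3\nu_1(G)$ four-cycles, because each of them meets a maximum packing of $G_2$.

The expected number of four-cycles in $G_2$ is thus $O(N^{7/19})$, and $\int\tau=O(N^{-12/19})$ on each side. By Markov's inequality, the profiles with $\tau>N^{-1/3}$ have measure $O(N^{-1/4})$. Erase them. Since $d\le2p$, the conflict probability drops by $O(pN^{-1/4})$. ∎

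*Proof of Theorem 1:* Pass to a subsequence on which $d_{TV}(G,G_0)$ converges to its lower limit. We may assume that this limit is less than 1. Let $G'$ be given by Lemma 3. Since $Mp^3\to0$, Lemma 1 applies to $G'$. Its expected number of four-cycles is therefore
$$\binom N2^2\theta\ge\frac{\omega^4}4+\frac{s\omega^2}{256}-o(1).\tag{5}$$
Here we used $\omega^4N^{-1/4}\to0$.

Choose a constant $L\ge48$ such that
$$2^{-Lu}\left(128u^2/s+2\right)\le1\qquad\text{for all }u\ge\omega_0.\tag{6}$$
A single $L$ works for all $s\ge1$. Call a four-cycle $\gamma$ of $G'$ *tame* if

(a) at most $L\omega$ users outside $\gamma$ are adjacent to it, and

(b) every four-cycle of $G'$ at distance at most 2 from $\gamma$ shares at least two users with $\gamma$.

Condition on the profiles of four users that form a cycle $\gamma$. By (4), the mean number of outside neighbours is at most $8\omega$. By (2), condition (a) then fails with probability at most $2^{-L\omega}$.

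Again by (4), the expected number of four-cycles sharing exactly one user with $\gamma$ is at most $4N^{-1/3}$. A four-cycle at distance $j\in\{1,2\}$ is joined to $\gamma$ by a shortest path. Expose the users of this path first, and then the three other users of the cycle. This bounds the expected number of such cycles by $4(2\omega)^jN^{-1/3}$. Condition (b) therefore fails with probability $O(\omega^2N^{-1/3})$.

Let $S$ be the number of tame cycles. From (5), (6) and $\omega^6N^{-1/3}\to0$, we get
$$\mathbb ES\ge\frac{\omega^4}4+\frac{s\omega^2}{512}-o(1).\tag{7}$$

Put $J=6(L\omega+4)^2$. We claim that
$$S\le\nu_1(G)+J\,\nu_2(G).\tag{8}$$
The tame cycles that meet no other four-cycle of $G'$ are pairwise disjoint, so there are at most $\nu_1(G)$ of them.

By (b), every other tame cycle $\gamma$ lies in a double cycle $B(\gamma)$ whose users are all within distance 1 of $\gamma$. If $B(\gamma')$ meets $B(\gamma)$, then $\gamma'$ is within distance 2 of $\gamma$. So $\gamma'$ contains two users of $\gamma$, and its other two users are in $\gamma$ or adjacent to it. In a bipartite graph a four-cycle is determined by its vertices, so (a) leaves at most $J$ choices for $\gamma'$. A greedy choice of disjoint double cycles now proves (8).

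By (3), $\mathbb E[\nu_1(G_0)+J\nu_2(G_0)]\le\omega^4/4+o(1)$. Comparing with (7) and (8), for large $N$ we have
$$\mathbb E\nu_1(G)-\mathbb E\nu_1(G_0)\ge\frac{s\omega^2}{1100}\quad\text{or}\quad\mathbb E\nu_2(G)-\mathbb E\nu_2(G_0)\ge\frac{s\omega^2}{1100J}.$$
Note that $J/\omega^2\le6(L+4/\omega_0)^2$. In either case, Lemma 2 and (3) give
$$1/d_{TV}(G,G_0)\le1+\kappa'(s^{-1}+s^{-2})+o(1),$$
where $\kappa'$ depends only on $L$ and $\omega_0$. ∎

## IV. Layered Ratings

We now turn to the constructions, beginning with $T=1$.

*Proof of Proposition 1:* Give each cluster its own pool of $\lfloor n/K\rfloor$ items. A user $i\in C_k$ picks an item $z_i$ uniformly from pool $k$ and rates it $0$. For each $\ell$, the user rates every other item of pool $\ell$ independently with probability $1-\sqrt{1-p_{k\ell}}$, always with rating $1$.

The items $z_i$ are distinct except with probability at most $N^2/(2\lfloor n/K\rfloor)$. Given distinct values, $i$ and $j$ conflict exactly when $i$ rates $z_j$ or $j$ rates $z_i$. These events are independent over pairs of users, and have the required probabilities. ∎

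For general $T$ we split the catalogue into $T$ layers, each of which can supply at most one disagreement. A single layer need not look independent. It suffices that it looks independent on the pairs that disagree in all other layers.

The next lemma measures this effect. Its proof exchanges two colours on a Kempe chain while adding edges one at a time, an idea that Efthymiou [12] used to sample proper colourings.

**Lemma 4:** Colour the vertices of a finite simple graph independently and uniformly with $q$ colours. Let $Z_e$ indicate that the edge $e$ is monochromatic. The total variation distance between $(Z_e)$ and independent Bernoulli$(1/q)$ variables is at most
$$\sum_{\text{cycles }\gamma}(2/q)^{|\gamma|-1}.$$

*Proof:* Order the edges. By sequential coupling, the distance is at most
$$\sum_e\mathbb E\left|\mathbb P(Z_e=1\mid Z_{<e})-1/q\right|.\tag{9}$$
Fix $e=uv$, and write $\sigma$ for the colouring. Let $P_z(a,b)=\mathbb P(Z_{<e}=z,\ \sigma_u=a,\ \sigma_v=b)$. The term of $e$ in (9) equals
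$$\frac1q\sum_z\Big|\sum_{a\ne b}\big(P_z(a,a)-P_z(a,b)\big)\Big|.$$

Let $F_{ab}$ be the event that some path of earlier edges joins $u$ to $v$ and has all its colours in $\{a,b\}$. Suppose that $\sigma_u=a$, $\sigma_v\in\{a,b\}$ and $F_{ab}$ fails. In the graph of earlier edges restricted to these two colours, exchange $a$ and $b$ on the component of $v$. This involution preserves the measure, $Z_{<e}$ and $\sigma_u$, and it switches $\sigma_v$. Hence
$$\sum_z|P_z(a,a)-P_z(a,b)|\le\mathbb P(\sigma_u=a,\ F_{ab})\le\frac1q\sum_\xi(2/q)^{|\xi|}.$$
Here $\xi$ ranges over the paths of earlier edges from $u$ to $v$, and $|\xi|$ is the number of edges of $\xi$.

The term of $e$ in (9) is thus at most $\sum_\xi(2/q)^{|\xi|}$. Every cycle arises exactly once as such a path together with its last edge. ∎

*Proof of Theorem 2:* We first choose the parameters. Write $b_{k\ell}=1/a_{k\ell}$ when $b_{k\ell}>0$, and put
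$$Q=\lceil N^{1/T}\rceil,\qquad\bar q=Q\max a_{k\ell},\qquad R=\Big\lceil10w^2\sqrt{\bar qT/\varepsilon}\,\Big\rceil.$$
Choose integers $1\le Q_t\le Q$ such that
$$\omega:=\frac{N(1-1/R)^T}{Q_1\cdots Q_T}\in(w/2,w].$$
This is possible for the following reason. The expression is at least $\sqrt N\ge w$ when all $Q_t=1$, because $R\ge10$ and $T\le\log N$. It is less than 1 when all $Q_t=Q$. Raising one $Q_t$ by one divides it by at most 2.

For $b_{k\ell}>0$, set $q_1^{k\ell}=a_{k\ell}Q_1$, and $q_t^{k\ell}=Q_t$ for $t\ge2$. All these numbers are at most $\bar q$.

A *label* is a pair $(k,c)$ consisting of a cluster and a *type* $c\in\{1,\dots,R\}$. Labels $\lambda=(k,c)$ and $\lambda'=(\ell,c')$ are *compatible* if $c\ne c'$ and $b_{k\ell}>0$. For each compatible pair, layer $t$ contains the items $(t,\{\lambda,\lambda'\},h)$ with $1\le h\le q_t^{k\ell}$. Thus
$$n\le T(KR)^2\bar q=O(T^2w^4N^{2/T}/\varepsilon).$$
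Profiles are drawn by Algorithm 1, with all random choices independent.

---

**Algorithm 1** Profile of a user $i\in C_k$

LAYERED-RATINGS($k$)

1: **for** $t=1,\dots,T$ **do**

2: Draw a uniform type $c$, and take the label $\lambda=(k,c)$.

3: For each label $\lambda'=(\ell,c')$ compatible with $\lambda$, give the *slot* $(i,\lambda')$ a uniform colour $h\in\{1,\dots,q_t^{k\ell}\}$.

4: For each such slot, rate the item $(t,\{\lambda,\lambda'\},h)$. The rating is $1$ if $c<c'$, and $0$ otherwise.

5: **end for**

---

*Markov tree.* Consider an item of layer $t$ whose smaller type is $c$. Define a user's valuation of it as $X_{t,c}=\mathbf 1\{\text{the user's type in layer }t\text{ is at most }c\}$. This agrees with every rating in Algorithm 1.

The sequence $(X_{t,c})_{1\le c<R}$ is binary and nondecreasing, hence a Markov chain, and each term takes both values with positive probability. Arrange one item for each $c$ along this chain. Attach the other items as leaves that copy it, and join the independent layers into a single tree. The valuations then form a Markov tree in the sense of [1].

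*Conflicts.* In a given layer, two users with the same label agree on every item that they both rate. Users $i,j$ with different labels $\lambda_i,\lambda_j$ share at most one item, and rate it differently. They share one exactly when the labels are compatible and the slots $(i,\lambda_j)$ and $(j,\lambda_i)$ have the same colour. We then say that the pair *passes* the layer.

Thus $A_{ij}=1$ exactly when the pair passes all $T$ layers. Pairs with $b_{k\ell}=0$ never conflict, and we ignore them from now on. Any other pair $e$ passes layer $t$ with probability $r_t(e)=(1-1/R)/q_t^{k\ell}$, and
$$\prod_tr_t(e)=b_{k\ell}\,\omega/N\le\omega/N.\tag{10}$$
Call a layer *ideal* if pairs pass it independently with these probabilities. Making every layer ideal yields $A^0$. We make the layers ideal one at a time, and bound the cost in total variation.

*Cycles in one layer.* Fix a cycle $\gamma$ on $j\ge3$ users. Consecutive users all have distinct types with probability $\big((R-1)^j+(-1)^j(R-1)\big)/R^j$.

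Given such types, the required equalities between slots form disjoint paths, unless two labels alternate around $\gamma$. On paths the equalities are independent. Alternation requires $j$ to be even, and has probability at most $R(R-1)/R^j$. In that case one equality is redundant, which multiplies their joint probability by at most $\bar q$.

So for odd $j$, all edges of $\gamma$ pass layer $t$ with probability at most $\prod_{e\in\gamma}r_t(e)$. For even $j$ the same bound holds with the extra factor
$$1+\bar qR(R-1)^{1-j}\le1+8\bar q/R^2.$$
These bounds also hold for an ideal layer.

Now fix $t$, and let $H$ be the graph of pairs that pass all other layers, whether original or ideal. It is independent of layer $t$, and the conflict matrix depends on layer $t$ only through the edges of $H$. Since $(1+8\bar q/R^2)^T\le2$, (10) gives
$$\mathbb P(\gamma\subseteq H)\le\frac{2(\omega/N)^j}{\prod_{e\in\gamma}r_t(e)}.\tag{11}$$
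There are at most $N^j/(2j)$ cycles of length $j$. Put $\rho=2\omega/(R-1)\le4w/R\le1/2$.

*Replacing the colours.* Condition on $H$ and on the types in layer $t$. Form a graph on slots by joining $(i,\lambda_{i'})$ to $(i',\lambda_i)$ for each edge $ii'$ of $H$ with distinct types.

Each component involves a single pair of labels. It therefore has a common number $q\le\bar q$ of colours, and contains at most one slot of each user. Its cycles correspond to cycles of $H$ with alternating labels, and so have length at least 4.

Apply Lemma 4 to each component, replacing the colour equalities by independent coins of the same bias. By (11), a given cycle of $j$ users contributes at most
$$2\Big(\frac\omega N\Big)^j\Big(\frac{qR}{R-1}\Big)^j\cdot\frac{R(R-1)}{R^j}\cdot\Big(\frac2q\Big)^{j-1}\le\frac{\bar qR^2\rho^j}{N^j}$$
to the expected cost. The cost of this step is thus at most
$$\bar qR^2\sum_{j\ge4}\frac{\rho^j}{2j}\le\frac{64\,\bar qw^4}{R^2}.$$

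*Replacing the types.* A pair now passes layer $t$ when its coin succeeds and its two types differ. Condition on the graph $H'$ of edges of $H$ whose coins succeed. By (11),
$$\mathbb P(\gamma\subseteq H')\le2\Big(\frac\omega N\Big)^j\Big(\frac R{R-1}\Big)^j.$$
The types form a uniform $R$-colouring independent of $H'$. By Lemma 4, replacing the type comparisons by independent coins costs at most
$$R\sum_{j\ge3}\frac{\rho^j}{2j}\le\frac{22\,w^3}{R^2}.$$

Layer $t$ is now ideal. Summing over the layers gives $\delta_N\le86\,T\bar qw^4/R^2\le\varepsilon$. ∎
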